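# Sharp small-time approximation for Lévy and stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the multivariate Lévy processes whose law at time $t$ equals $t$ times the Lévy measure up to an error of order $t^2$, uniformly over rectangles bounded away from the origin. Brück, Engelke and Volgushev proved this bound for sufficiently regular Lévy densities. Our condition is necessary and sufficient and requires no density. It extends to expansions of every order, to convex sets and to total variation, and we identify the asymptotically best constant. For stable processes with different marginal indices, we obtain two-sided bounds on the error for joint tail probabilities. The rate $t^2$ then amounts to the boundedness of certain Riesz potentials of the bivariate spectral measures.

## 1. Introduction

The jumps of a Lévy process $L=(L(t))_{t\ge0}$ in $\mathbb R^d$ are governed by its Lévy measure $\Lambda$. Since only increments are observed, inference on $\Lambda$ often starts from the vague convergence of $t^{-1}P(L(t)\in\cdot)$ to $\Lambda$ as $t\to0$ (Sato, 1999, Corollary 8.9). To control the resulting bias, one would like to have, for every $\delta>0$,

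$$
\sup_R\big|P(L(t)\in R)-t\Lambda(R)\big|\le C_\delta t^2,\qquad t>0, \tag{1.1}
$$

where $R$ ranges over the rectangles that do not meet $[-\delta,\delta]^d$.

Several sufficient conditions are known. For $d=1$, Figueroa-López and Houdré (2009) expand tail probabilities to any order when the Lévy density is smooth, and Duval and Mariucci (2020) give non-asymptotic bounds for densities dominated by a stable one. Marchal (2009) shows that fractional powers of $t$ can appear without smoothness. Bücher and Vetter (2013) consider bivariate processes with positive jumps. The closest result to ours is Theorem 4.1 of Brück, Engelke and Volgushev (2026), which corrects and extends the latter work and underlies their graph estimator. It gives (1.1) in every dimension, provided that the Lévy density, cut off near the origin, has partial derivatives with integrable majorants and bounded univariate and bivariate margins.

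In this work we determine exactly when (1.1) holds. Let $\mathcal A$ be the generator of $L$. For a smooth function $\chi$ that cuts out the origin, put $U_\chi(x)=\int_{\{z\le -x\}}\chi(z)\Lambda(dz)$. We prove that, for every Lévy process,

$$
(1.1)\text{ holds for all }\delta>0\quad\Longleftrightarrow\quad \mathcal AU_\chi\in L^\infty\text{ for all }\chi .
$$

More generally, Theorem 3.1 characterizes expansions with remainder $O(t^m)$ over rectangles, convex sets or all Borel sets, and gives the limit of the normalized error. In particular, Hüsler–Reiss Lévy processes have expansions of all orders in total variation.

For stable processes we obtain an explicit answer that also covers slower rates. Theorem 4.1 shows that, under a mild non-degeneracy condition, the error for joint tail probabilities is determined up to $O(t^2)$ and constant factors by the local mass of the bivariate spectral measures. For instance, a bivariate $\alpha$-stable process with a Cantor spectral measure satisfies (1.1) if and only if $\alpha<1+\log2/\log3$. That the local mass of the spectral measure governs the decay of stable densities is known from Watanabe (2007).

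The sufficiency part of Theorem 3.1 follows the approach of Figueroa-López and Houdré (2009), who condition on the large jumps and iterate Dynkin's formula. Convolution formulas for the coefficients appear in Barndorff-Nielsen and Hubalek (2008). The converse is modeled on saturation theorems for semigroups (Butzer and Berens, 1967). Its difficulty is that (1.1) gives information only away from the origin, whereas $\mathcal A$ is non-local and the semigroup need not be smoothing. We handle this with a commutator argument based on a local analog of the reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014). Related regularity results under gradient bounds on the transition density are due to Kühn (2019). All proofs are in the appendices.

## 2. Background

We write $V=\{1,\dots,d\}$ and $|x|=\max_i|x_i|$. Inequalities between vectors are componentwise. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. A *mollifier* is a smooth, compactly supported probability density, not necessarily centered. An *$\epsilon$-cutoff* is a smooth function $\chi:\mathbb R^d\to[0,1]$ that vanishes near $0$ and equals one on $\{|x|\ge\epsilon\}$. A *cutoff* is an $\epsilon$-cutoff for some $\epsilon>0$. Constants $c,C>0$, and those implied by $\asymp$, may change from line to line. They never depend on $t$ or on the set whose probability is approximated.

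### 2.1. Lévy processes

The generator of a Lévy process with triplet $(\tau,\Sigma,\Lambda)$ acts on $C_b^\infty$ by

$$
\mathcal Af(x)=\tau^\top\nabla f(x)+\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jf(x)+\int\big\{f(x+z)-f(x)-z^\top\nabla f(x)1_{\{|z|\le1\}}\big\}\Lambda(dz).
$$

For a bounded Borel function $g$ we set $\|\mathcal A^kg\|_\infty=\sup_\varphi|\mathcal A^k(g*\varphi)(0)|$, where $\varphi$ ranges over all mollifiers. This is finite exactly when the distribution $\mathcal A^kg$ is a bounded function. For a cutoff $\chi$ and a Borel set $A$, let

$$
F_{\chi,A}(x)=\int1_A(x+z)\chi(z)\Lambda(dz),\qquad U_\chi=F_{\chi,(-\infty,0]^d}.
$$

Throughout, $\mathcal C$ is one of three classes: the rectangles (products of arbitrary intervals), the convex Borel sets, or all Borel sets. Let $\mathcal C_\delta$ consist of the members of $\mathcal C$ contained in $\{|x|>\delta\}$. Let $\mathcal T$ be the set of functions $1_A*\varphi$ with $A\in\mathcal C$ and $\varphi$ a mollifier. Its subset $\mathcal T_\delta$ is defined by requiring $A+y\in\mathcal C_\delta$ for all $y\in\operatorname{supp}\varphi$.

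### 2.2. Stable processes

Let $\alpha_1,\dots,\alpha_d\in(0,2)$ and $T(w)=(\operatorname{sgn}(w_i)|w_i|^{1/\alpha_i})_{i\in V}$. We call $L$ *stable* with spectral measure $\sigma$ if $\Sigma=0$ and

$$
\Lambda(A)=\int_{\mathbb S}\int_0^\infty1_A(T(rw))\,r^{-2}dr\,\sigma(dw), \tag{2.1}
$$

where $\sigma$ is a finite measure on $\mathbb S=\{|w|=1\}$. The drift is arbitrary. This class includes the heterogeneous stable processes of Engelke, Ivanovs and Thøstesen (2024).

It also includes the Hüsler–Reiss Lévy processes of Brück, Engelke and Volgushev (2026). As shown there, for every $k\in V$ their Lévy density on each open orthant has the form

$$
\lambda(x)=c_0\,e^{-s_k}\,\phi\big((s_i-s_k)_{i\ne k}\big)\prod_{i\in V}|x_i|^{-1},\qquad s_i=\alpha_i\log|x_i|. \tag{2.2}
$$

The constant $c_0\ge0$ and the non-degenerate Gaussian density $\phi$ depend on $k$ and on the orthant.

## 3. The small time behavior of general Lévy processes

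### 3.1. A necessary and sufficient condition

**Definition 3.1.** Let $m\ge2$. The process $L$ has an *expansion of order $m$ on $\mathcal C$* if, for every $\delta>0$, there are real numbers $\pi_k(A)$ and a constant $C$ such that

$$
E_m(\delta,t):=\sup_{A\in\mathcal C_\delta}\Big|P(L(t)\in A)-t\Lambda(A)-\sum_{k=2}^{m-1}\pi_k(A)t^k\Big|\le Ct^m,\qquad t>0. \tag{3.1}
$$

The coefficients are then unique. For rectangles and $m=2$ this is (1.1), which we always understand to be required for all $\delta>0$. The best constant will be expressed through

$$
\kappa_k(\delta)=\sup_{f\in\mathcal T_\delta}|\mathcal A^kf(0)|.
$$

**Theorem 3.1.** *Let $L$ be any Lévy process in $\mathbb R^d$ and let $m\ge2$. The following are equivalent.*

*(a) $L$ has an expansion of order $m$ on $\mathcal C$.*

*(b) $\kappa_k(\delta)<\infty$ for all $\delta>0$ and $2\le k\le m$.*

*(c) Every cutoff $\chi$ satisfies*

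$$
\sup_{A\in\mathcal C}\|\mathcal A^kF_{\chi,A}\|_\infty<\infty,\qquad1\le k\le m-1. \tag{3.2}
$$

*(d) For every $\epsilon>0$, some $\epsilon$-cutoff satisfies (3.2).*

*If these conditions hold, then for all $0<\delta'<\delta$,*

$$
\frac{\kappa_m(\delta)}{m!}\le\liminf_{t\to0}\frac{E_m(\delta,t)}{t^m}\le\limsup_{t\to0}\frac{E_m(\delta,t)}{t^m}\le\frac{\kappa_m(\delta')}{m!}. \tag{3.3}
$$

*For rectangles, (3.2) is equivalent to $\|\mathcal A^kU_\chi\|_\infty<\infty$ for $1\le k\le m-1$.*

Since $\kappa_m$ is monotone, $t^{-m}E_m(\delta,t)\to\kappa_m(\delta)/m!$ for all but countably many $\delta$.

Brück, Engelke and Volgushev (2026) show that their Assumption 4.1 provides, for every $\epsilon$, an $\epsilon$-cutoff for which $U_\chi$ has bounded continuous derivatives up to order two. Their Theorem 4.1 is therefore a special case of (d)$\Rightarrow$(a).

### 3.2. Consequences

We first identify the weakest possible assumption on $\Lambda$ alone.

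**Corollary 3.1.** *All Lévy processes with Lévy measure $\Lambda$ have an expansion of order $m$ on rectangles if and only if, for every cutoff $\chi$, the distributional derivatives of $U_\chi$ up to order $2m-2$ are bounded functions. For Borel sets, the corresponding condition is that the derivatives of $\chi\Lambda$ up to order $2m-2$ are finite measures.*

The next result treats two important special cases and describes when the rate $t^2$ can be beaten.

**Corollary 3.2.**

*(i) If $d=1$ and $\Sigma>0$, then (1.1) holds if and only if $\chi\Lambda$ has a Lipschitz density for every cutoff $\chi$.*

*(ii) If $\Sigma=0$ and $\int(|z|\wedge1)\Lambda(dz)<\infty$, then (1.1) holds for every drift if and only if the univariate margins of $\chi\Lambda$ have bounded densities for every cutoff $\chi$.*

*(iii) We have $E_2(\delta,t)=o(t^2)$ as $t\to0$ for every $\delta>0$ if and only if the square of the characteristic exponent of $L$ is a polynomial.*

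Part (ii) requires neither a joint density nor any continuity. The symmetric Cauchy process is an example for part (iii).

**Proposition 3.1.** *Every Hüsler–Reiss Lévy process has expansions of all orders on the Borel sets.*

In general, the validity of (1.1) depends on cancellations that involve the whole triplet.

**Example 3.1.** Let $d=2$ and $x_0=(2,2)$. Take the Lévy density $\lambda(x)=-\zeta(x-x_0)\log\|x-x_0\|_2$, where $\zeta\ge0$ is smooth, equals one near $0$ and is supported in the Euclidean unit ball. Then $\lambda$ and $\nabla\lambda$ are integrable, and $\partial_1^2\lambda+\partial_2^2\lambda$ is a finite measure. If $\Sigma$ is the identity, (d) holds with $m=2$ for Borel sets, although $\lambda$ is unbounded. Changing $\Sigma_{12}$ to $1/2$ adds the unbounded function $\lambda(-\cdot)/2$ to $\mathcal AU_\chi$ for every $1$-cutoff $\chi$. Then even (1.1) fails.

## 4. The small time behavior of stable processes

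### 4.1. The order of the error

Let $L$ be stable and $d\ge2$. Denote by $\mathcal Q_\delta$ the family of joint tail sets

$$
Q=\{x:o_ix_i>y_i\text{ for all }i\in I\},\qquad\emptyset\ne I\subseteq V,\quad o\in\{-1,1\}^d,\quad y_i\ge\delta,
$$

and put $\mathcal E(\delta,t)=\sup_{Q\in\mathcal Q_\delta}|P(L(t)\in Q)-t\Lambda(Q)|$. For $i\ne j$, define finite measures on $\mathbb R$ by

$$
\rho^o_{ij}(B)=\int_{\{o_iw_i>0,\ o_jw_j>0\}}(|w_i|\wedge|w_j|)\,1_B\big(\log|w_j/w_i|\big)\,\sigma(dw).
$$

Their local mass enters through

$$
\Phi^o_{ij}(t,z)=\int_0^1\min\{1,\,t(1\wedge e^z)h^{-\alpha_i}\}\,\rho^o_{ij}([z-h,z+h])\,dh,\qquad\Phi(t)=\max_{i\ne j,\,o}\ \sup_{z\in\mathbb R}\Phi^o_{ij}(t,z).
$$

We also use the Riesz-type kernel $k_\alpha(h)=1+\int_{h\wedge1}^1s^{-\alpha}ds$. Lower bounds need the following assumption.

**Assumption 4.1.** Every bivariate margin of $\Lambda$ gives positive mass to each of the four open quadrants.

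All Ising–Hüsler–Reiss processes satisfy it, since their orthant weights are positive.

**Theorem 4.1.** *Let $L$ be stable, $\delta>0$ and $0<t\le1$.*

*(i) For all $Q\in\mathcal Q_\delta$,*

$$
-Ct^2\le t\Lambda(Q)-P(L(t)\in Q)\le C\{t\Phi(t)+t^2\}.
$$

*(ii) Under Assumption 4.1,*

$$
\mathcal E(\delta,t)+t^2\asymp t\Phi(t)+t^2.
$$

*In particular, $\mathcal E(\delta,t)=O(t^2)$ if and only if*

$$
\max_{i\ne j,\,o}\ \sup_{z\in\mathbb R}\ (1\wedge e^z)\int k_{\alpha_i}(|s-z|)\,\rho^o_{ij}(ds)<\infty. \tag{4.1}
$$

*(iii) If, in addition, the support of $\sigma$ meets no coordinate hyperplane, then (ii) also holds for the error $E_2(\delta,t)$ over all rectangles. In this case (1.1) is equivalent to (4.1).*

**Remark 4.1.** Let $\alpha=\max_i\alpha_i$. Then $\Phi(t)\le C\int_0^1\min(1,th^{-\alpha})dh$. Thus, for every spectral measure, $\mathcal E(\delta,t)$ is $O(t^2)$ if $\alpha<1$, $O(t^2\log(1/t))$ if $\alpha=1$, and $O(t^{1+1/\alpha})$ if $\alpha>1$, as $t\to0$. Under Assumption 4.1, the last two rates are attained whenever some $\rho^o_{ij}$ with $\alpha_i=\alpha$ has an atom.

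**Remark 4.2.** Some non-degeneracy is needed in (ii). If $d=2$ and $L_1=L_2$, the measures $\rho_{12}^o$ with $o_1=o_2$ are point masses, but the error is $O(t^2)$ by (B.1) below. Moreover, the bound in (i) does not extend to all rectangles without a further condition. For two independent symmetric components and $R=(1,\infty)\times(0,\infty)$, we have $\Lambda(R)=0$ and $P(L(t)\in R)\asymp t$.

**Example 4.1.** Let $d=2$, $\alpha_1=\alpha_2=\alpha$ and $\theta=\log2/\log3$. Let $\sigma$ be the sum of the images of the Cantor measure on $[0,1]$ under the four maps $s\mapsto(\pm e^{-s},\pm1)$. Then $\Lambda$ is singular. We have $\rho_{ij}^o([z-h,z+h])\le Ch^\theta$ for $h\le 1$, with a matching lower bound at $z=0$. Hence $\Phi(t)\asymp\int_0^1\min(1,th^{-\alpha})h^\theta dh$, and (1.1) holds exactly when $\alpha<1+\theta$. As $t\to0$, the error is of exact order $t^2\log(1/t)$ for $\alpha=1+\theta$, and $t^{1+(1+\theta)/\alpha}$ for $\alpha>1+\theta$.

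### 4.2. The second order condition

Rank-based estimators of tail dependence use the copula of an increment $L(\Delta)$, with $\Delta>0$ fixed. Suppose that Assumption 4.1 holds. For given signs $o$, let $\bar F_i$ be the survival function of $o_iL_i(\Delta)$, and put

$$
c_i=\int(o_iw_i)_+\,\sigma(dw),\qquad R^o_I(x)=\int\min_{i\in I}\frac{x_i(o_iw_i)_+}{c_i}\,\sigma(dw).
$$

The bias of such estimators is governed by

$$
\mathcal B(q)=\max_{I,o}\ \sup_{x\in(0,1]^I}\big|P\big(\bar F_i(o_iL_i(\Delta))<qx_i\text{ for all }i\in I\big)-qR^o_I(x)\big|.
$$

**Corollary 4.1.** *Under Assumption 4.1, $\mathcal B(q)+q^2\asymp q\Phi(q)+q^2$ for $0<q\le1$.*

Theorem 4.2 of Brück, Engelke and Volgushev (2026) gives an upper bound of order $q^{1+\zeta}$, with $\zeta<1\wedge\min_i\alpha_i^{-1}$, for Hüsler–Reiss increments conditioned on an orthant. Corollary 4.1 concerns the unconditioned increments and is not restricted to a parametric model.

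## 5. Conclusion

A uniform small-time expansion of order $m$ exists precisely when the generator can be applied $m-1$ times, with bounded results, to the functions $F_{\chi,A}$. For joint tails of stable processes, concavity excludes cancellations, and the order of the error can be read off from the bivariate margins. Rectangles with a face close to a coordinate hyperplane are always covered by Theorem 3.1, but we have reduced its condition to a potential criterion only in the setting of Theorem 4.1(iii).

## Appendix A. Proofs for Section 3

### A.1. Seminorms on distributions

Let $\mathcal D$ be the space of finite sums of derivatives of finite signed measures. Its elements act on $C_b^\infty$ and can be multiplied by functions in $C_b^\infty$. They form a commutative convolution algebra that contains the compactly supported distributions. Powers of elements of $\mathcal D$ are convolution powers.

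Define $G$ by $\langle G,f\rangle=\mathcal Af(0)$. By Taylor's formula, $G$ is a sum of derivatives of order at most two of finite signed measures. For $u\in\mathcal D$ put

$$
\|u\|=\sup_{f\in\mathcal T}|\langle u,f\rangle|,\qquad\|u\|_\delta=\sup_{f\in\mathcal T_\delta}|\langle u,f\rangle|.
$$

These may be infinite, and we use the convention $0\cdot\infty=0$. Since $\langle G^k,f\rangle=\mathcal A^kf(0)$, the definitions give

$$
\kappa_k(\delta)=\|G^k\|_\delta,\qquad\sup_{A\in\mathcal C}\|\mathcal A^kF_{\chi,A}\|_\infty=\|G^k*(\chi\Lambda)\|. \tag{A.1}
$$

**Lemma A.1.** *Let $\mu$ be a finite signed measure and $u\in\mathcal D$.*

*(i) For $A\in\mathcal C_\delta$, the function $1_A$ is an $L^1(|\mu|)$-limit of elements of $\mathcal T_\delta$. Moreover, $\|\mu\|_\delta=\sup_{A\in\mathcal C_\delta}|\mu(A)|$ and $\|\mu\|=\sup_{A\in\mathcal C}|\mu(A)|$.*

*(ii) We have $\|\mu*u\|\le|\mu|(\mathbb R^d)\|u\|$ and*

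$$
\|\mu*u\|_{\delta+r}\le|\mu|(\mathbb R^d)\|u\|_\delta+|\mu|(|x|>r)\,\|u\|.
$$

*(iii) If $\zeta\in C_c^\infty$, then $\|\zeta u\|\le\|\partial_1\cdots\partial_d\zeta\|_{L^1}\|u\|$. If $\zeta$ is smooth, constant outside a compact set, and zero near $\{|x|\le\delta\}$, then $\|\zeta u\|\le C_\zeta\|u\|_\delta$.*

*Proof.* (i) Choose a compact $A_0\subset A$ with $|\mu|(A\setminus A_0)$ small. Passing to its rectangular or convex hull if necessary, we may assume $A_0\in\mathcal C$. Let $A_\eta=A_0+[-\eta,\eta]^d$, and let $\varphi_\eta$ be a mollifier supported in $[-\eta,\eta]^d$. Then $1_{A_0}\le1_{A_\eta}*\varphi_\eta\le1_{A_{2\eta}}$, and the middle function lies in $\mathcal T_\delta$ for small $\eta$. This proves the approximation and one inequality. The other follows from $\langle\mu,1_A*\varphi\rangle=\int\mu(A+y)\varphi(y)dy$. The argument for $\|\mu\|$ is the same.

(ii) Use $\langle\mu*u,f\rangle=\int\langle u,f(x+\cdot)\rangle\mu(dx)$. If $f\in\mathcal T_{\delta+r}$ and $|x|\le r$, then $f(x+\cdot)\in\mathcal T_\delta$.

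(iii) First let $u$ be a measure. The first bound follows from (i) and

$$
\zeta(x)=\int1_{\{x\ge y\}}\,\partial_1\cdots\partial_d\zeta(y)\,dy,
$$

because $\mathcal C$ is closed under intersection with rectangles. For the second, choose $\delta'>\delta$ such that $\zeta=0$ on $\{|x|\le\delta'\}$. The complement of this cube is a disjoint union of $2d$ rectangles, so $\|1_{\{|x|>\delta'\}}u\|\le2d\|u\|_{\delta'}$. Writing $\zeta$ as a constant plus a function in $C_c^\infty$ gives $\|\zeta u\|\le C_\zeta\|u\|_{\delta'}$. For general $u$, apply these bounds to the integrable function $u*\varphi_\eta$, use (ii), and let $\eta\to0$. ∎

### A.2. Localization

Fix an $\epsilon$-cutoff $\chi_0$, and put $\nu=\chi_0\Lambda$ and $K=\nu(\mathbb R^d)$. In law, $L$ is the sum of a Lévy process $X$ with jumps bounded by $\epsilon$ and an independent compound Poisson process with Lévy measure $\nu$. Let $\mathcal A_X$ be the generator of $X$ and $\mu_t$ the law of $L(t)$. Set

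$$
p_t=e^{-Kt}P(X(t)\in\cdot),\qquad H=G-\nu,\qquad B_i=x_iH.
$$

Then $\langle H,f\rangle=(\mathcal A_X-K)f(0)$, and $H$ is supported in $\{|x|\le\epsilon\}$. Conditioning on the number of large jumps and Dynkin's formula give

$$
\mu_t=p_t*\sum_{j\ge0}\frac{t^j}{j!}\nu^j,\qquad p_t-p_0=\int_0^tH*p_s\,ds. \tag{A.2}
$$

For $0<t\le1$ and $r>0$ we have the standard bounds

$$
\mathbb E|X(t)|^2\le Ct,\qquad P\Big(\sup_{s\le t}|X(s)|>r\Big)\le Ct^{r/(2\epsilon)}. \tag{A.3}
$$

For the second, note that $\log\mathbb Ee^{\pm aX_i(1)}\le Ce^{2a\epsilon}$ for $a\ge0$. The maximal inequality for the exponential martingales bounds the probability by $2d\exp(-ar+Cte^{2a\epsilon})$. Now take $a=\log(1/t)/(2\epsilon)$.

**Lemma A.2.** *For $u\in\mathcal D$, $\delta>0$ and $0<t\le1$,*

$$
\|p_t*u-u\|\le t\|H*u\|,\qquad\|p_t*u-u\|_{\delta+4\epsilon}\le Ct\big(\|u\|+\|H*u\|_\delta\big), \tag{A.4}
$$

$$
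\|B_i*u\|\le C\big(\|u\|+\|H*u\|\big),\qquad\|B_i*u\|_{\delta+8\epsilon}\le C\big(\|u\|+\|H*u\|_\delta\big). \tag{A.5}
$$

*Proof.* The first bound in (A.4) follows from (A.2). For the second, let $f\in\mathcal T_{\delta+4\epsilon}$ and $g(x)=\langle u,f(x+\cdot)\rangle$. Then $g\in C_b^\infty$ and $|g|\le\|u\|$. For $|x|\le4\epsilon$,

$$
|(\mathcal A_X-K)g(x)|=|\langle H*u,f(x+\cdot)\rangle|\le\|H*u\|_\delta.
$$

Let $\vartheta=t\wedge\inf\{s:|X(s)|>4\epsilon\}$. Dynkin's formula gives

$$
\big|\mathbb E[e^{-K\vartheta}g(X(\vartheta))]-g(0)\big|\le t\|H*u\|_\delta.
$$

Replacing $\vartheta$ by $t$ costs at most $2\|u\|P(\vartheta<t)\le Ct^2\|u\|$. This proves (A.4).

Differentiating the Fourier transform $\hat p_s=e^{s\hat H}$ shows that $B_i*p_s=s^{-1}x_ip_s$. By (A.3) and the Cauchy–Schwarz inequality, for $s\le1$ this measure has total variation at most $Cs^{-1/2}$. Its total variation on $\{|x|>4\epsilon\}$ is at most $Cs^{1/2}$. With $s_n=2^{-n}$, telescoping gives the following identity on $C_b^\infty$:

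$$
B_i*u=(B_i*p_1)*u+\sum_{n\ge1}(B_i*p_{s_n})*(u-p_{s_n}*u).
$$

The first term has seminorm $\|\cdot\|$ at most $C\|u\|$. By Lemma A.1(ii) and (A.4), the $n$th summand is bounded by $Cs_n^{1/2}\|H*u\|$ in $\|\cdot\|$, and by $Cs_n^{1/2}(\|u\|+\|H*u\|_\delta)$ in $\|\cdot\|_{\delta+8\epsilon}$. Summing over $n$ proves (A.5). ∎

Put $N_k(u)=\sum_{j=0}^k\|H^j*u\|$ and $N_{-1}=0$. Since $G-H$ is a finite measure, the binomial formula shows that

$$
N_k(u)<\infty\quad\Longleftrightarrow\quad\|G^j*u\|<\infty\text{ for }0\le j\le k. \tag{A.6}
$$

**Lemma A.3.** *Let $k\ge0$, and let $\zeta$ be smooth and constant outside a compact set.*

*(i) $N_k(\zeta u)\le CN_k(u)$ for all $u\in\mathcal D$. The constant is uniform over bounded families of functions $\zeta$ in $C_c^\infty$.*

*(ii) If $N_{k-1}(u)+\|H^k*u\|_\delta<\infty$ and $\zeta$ vanishes near $\{|x|\le\delta+8k\epsilon\}$, then $N_k(\zeta u)<\infty$.*

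*Proof.* With $r_{ij}(x,y)=\int_0^1s\,\partial_i\partial_j\zeta(y+sx)\,ds$, Taylor's formula reads

$$
\zeta(y)=\zeta(x+y)-\sum_ix_i\partial_i\zeta(x+y)+\sum_{i,j}x_ix_jr_{ij}(x,y).
$$

Multiply by $f(x+y)$, and apply $H$ in $x$ and $u$ in $y$. Writing $\theta_x$ for translation by $x$, we obtain

$$
H*(\zeta u)=\zeta\,(H*u)-\sum_i(\partial_i\zeta)(B_i*u)+\sum_{i,j}\int\theta_x\big(r_{ij}(x,\cdot)u\big)\,M_{ij}(dx). \tag{A.7}
$$

Here $M_{ij}=x_ix_jH$ is a finite signed measure on $\{|x|\le\epsilon\}$. It is the sum of $x_ix_j(\Lambda-\nu)$ and an atom of mass $\Sigma_{ij}$ at the origin. The functions $r_{ij}(x,\cdot)$, $|x|\le\epsilon$, form a bounded family in $C_c^\infty$.

For $k=0$, both claims follow from Lemma A.1(iii). We proceed by induction, using $N_k(\zeta u)=\|\zeta u\|+N_{k-1}(H*(\zeta u))$. The first bound in (A.5), applied to each $H^j*u$, gives

$$
N_{l-1}(B_i*u)\le CN_l(u),\qquad l\ge0. \tag{A.8}
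$$

For (i), the induction hypothesis and (A.8) bound $N_{k-1}$ of every term in (A.7) by $CN_k(u)$.

For (ii), part (i) bounds $\|\zeta u\|$, as well as $N_{k-1}$ of the last term in (A.7), by $CN_{k-1}(u)$. Now let $v$ be $H*u$ or $B_i*u$. Then $N_{k-2}(v)<\infty$ by assumption and (A.8). Moreover $\|H^{k-1}*v\|_{\delta+8\epsilon}<\infty$, by assumption and the second bound in (A.5) applied to $H^{k-1}*u$. The induction hypothesis, with $\delta+8\epsilon$ in place of $\delta$, thus applies to the remaining terms of (A.7). ∎

### A.3. Proof of Theorem 3.1

*(a)$\Rightarrow$(b) and the lower bound in (3.3).* Put $\pi_1=\Lambda$. The polynomials $\sum_{k=1}^{m-1}\pi_k(A)t^k$ are bounded on $[0,1]$, uniformly in $A\in\mathcal C_\delta$. Hence their coefficients are uniformly bounded.

Let $f=1_A*\varphi\in\mathcal T_\delta$. The functions $y\mapsto\pi_k(A+y)$ are Borel on $\operatorname{supp}\varphi$, because (3.1) determines them recursively as pointwise limits. Integrating (3.1) yields

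$$
\Big|\mathbb Ef(L(t))-\sum_{k=1}^{m-1}t^k\int\pi_k(A+y)\varphi(y)dy\Big|\le E_m(\delta,t).
$$

On the other hand, iterating Dynkin's formula gives

$$
\mathbb Ef(L(t))=\sum_{k=1}^m\frac{t^k}{k!}\mathcal A^kf(0)+O_f(t^{m+1}).
$$

Comparing coefficients, we find $\mathcal A^kf(0)=k!\int\pi_k(A+y)\varphi(y)dy$ for $k<m$, and

$$
|\mathcal A^mf(0)|\le m!\,\liminf_{t\to0}t^{-m}E_m(\delta,t).
$$

Taking suprema over $f$ proves both claims.

*(b)$\Rightarrow$(c).* We use induction on $m$, the case $m=1$ being void. Given a cutoff $\chi$, choose $\epsilon$ such that $\chi=0$ on $\{|x|\le9m\epsilon\}$. Take any $\epsilon$-cutoff $\chi_0$ in Section A.2. The induction hypothesis, (A.1) and (A.6) give $N_{m-2}(\nu)<\infty$. Consider the identity

$$
mH^{m-1}*\nu=G^m-H^m-\sum_{j=2}^m\binom mjH^{m-j}*\nu^j.
$$

The sum has finite seminorm $\|\cdot\|$, and $H^m$ is supported in $\{|x|\le m\epsilon\}$. Thus (b) implies $\|H^{m-1}*\nu\|_{(m+1)\epsilon}<\infty$. Lemma A.3(ii) now gives $N_{m-1}(\chi\nu)<\infty$. Since $\chi\nu=\chi\Lambda$, this is (3.2).

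The implication (c)$\Rightarrow$(d) is trivial.

*(d)$\Rightarrow$(a) and the upper bound in (3.3).* Fix $0<\delta'<\delta$ and put $\epsilon=\delta'/(2m+2)$. Take $\chi_0$ from (d), so that $N_{m-1}(\nu)<\infty$. For $1\le k\le m$, it follows that $\|G^k-H^k\|<\infty$. Since $H^k$ vanishes on $\mathcal T_{\delta'}$, we have $\kappa_k(\delta')=\|G^k-H^k\|_{\delta'}<\infty$.

Let $t\le1$. Define sub-probability measures $q_0=p_t$ and $q_k=\int_0^1k(1-s)^{k-1}p_{st}\,ds$ for $k\ge1$. Iterating the second identity in (A.2) gives

$$
p_t=\sum_{l<k}\frac{t^l}{l!}H^l+\frac{t^k}{k!}H^k*q_k.
$$

Insert this, with $k=m-j$, into the $j$th term of the first identity in (A.2), for $1\le j\le m$. Up to a measure of total mass $O(t^{m+1})$, we get

$$
\mu_t=p_t+\sum_{k=1}^{m-1}\frac{t^k}{k!}(G^k-H^k)+\frac{t^m}{m!}\sum_{j=1}^m\binom mj\nu^j*H^{m-j}*q_{m-j}.
$$

By (A.3), $\|p_t\|_\delta\le Ct^{m+1}$. For $j\ge2$, the distribution $w=\nu^j*H^{m-j}$ satisfies $\|H*w\|<\infty$, so (A.4) gives $\|w*(q_{m-j}-q_{m-1})\|\le Ct$. The last sum therefore equals $(G^m-H^m)*q_{m-1}$ up to $O(t)$ in $\|\cdot\|$. Lemma A.1(ii) yields

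$$
e(t):=\Big\|\mu_t-\sum_{k=1}^{m-1}\frac{t^k}{k!}G^k\Big\|_\delta\le\frac{t^m}{m!}\Big\{\kappa_m(\delta')+Cq_{m-1}(|x|>\delta-\delta')+Ct\Big\}.
$$

The expression in braces is bounded and tends to $\kappa_m(\delta')$ as $t\to0$. For $t>1$, the bound $e(t)\le Ct^m$ follows from the finiteness of the $\kappa_k(\delta)$.

It remains to pass from test functions to sets. Fix $A\in\mathcal C_\delta$ and finitely many times. By Lemma A.1(i), there are $f_n\in\mathcal T_\delta$ that converge to $1_A$ in $L^1(\Lambda)$ and in $L^1(\mu_t)$ for each of these times. Note that $\langle G,f_n\rangle=\int f_n\,d\Lambda$. Along a subsequence, the numbers $\langle G^k,f_n\rangle/k!$ converge to limits $\pi_k$ with $|\pi_k|\le\kappa_k(\delta)/k!$. At the chosen times,

$$
\Big|\mu_t(A)-t\Lambda(A)-\sum_{k=2}^{m-1}\pi_kt^k\Big|\le e(t).
$$

By the finite intersection property, one vector $(\pi_k)$ in this compact box works for all $t>0$. Hence $E_m(\delta,t)\le e(t)$, as required.

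*Rectangles.* For a rectangle $R$, the function $F_{\chi,R}$ is a bounded pointwise limit of signed sums of at most $2^d$ translates of $U_\chi$. The functional $g\mapsto\mathcal A^k(g*\varphi)(0)$ is integration against an integrable function. Dominated convergence gives $\|\mathcal A^kF_{\chi,R}\|_\infty\le2^d\|\mathcal A^kU_\chi\|_\infty$. ∎

### A.4. Proofs of the consequences

*Proof of Corollary 3.1.* Write $u=\chi\Lambda$. We claim that the expansion holds for all $(\tau,\Sigma)$ if and only if $\|\partial^\beta u\|<\infty$ for all cutoffs and all multi-indices $\beta$ of order at most $2m-2$. Sufficiency follows from (A.1), since $G^k$ is a sum of derivatives of order at most $2k$ of finite signed measures.

For necessity, fix $v\in\mathbb R^d$. Changing the drift and the covariance matrix replaces the operator $G*$ by $G*{}+r\partial_v+s\partial_v^2$, for any $r\in\mathbb R$ and $s\ge0$. For $k\le m-1$, the $k$th power of this operator applied to $u$ is a polynomial in $(r,s)$. Its values lie in the vector space $\{w:\|w\|<\infty\}$, and so do its coefficients. Thus $\|\partial_v^{a+2b}u\|<\infty$ whenever $a+b\le m-1$. Polarization in $v$ proves the claim.

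For rectangles, $\|\partial^\beta u\|<\infty$ is equivalent to $\partial^\beta U_\chi\in L^\infty$, by the last argument in Section A.3. For Borel sets, Lemma A.1 gives $\|w*\varphi\|_{L^1}\le2\|w\|$ for every mollifier. By weak-$*$ compactness, $\|w\|<\infty$ then holds exactly when $w$ is a finite signed measure. ∎

*Proof of Corollary 3.2.* (i) Split the jump integral at a small level, and use the inequality $\|g'\|_\infty\le\eta\|g''\|_\infty+C_\eta\|g\|_\infty$ with $\eta$ small. This gives

$$
\big\|\mathcal Ag-\tfrac12\Sigma g''\big\|_\infty\le\tfrac14\Sigma\|g''\|_\infty+C\|g\|_\infty,\qquad g\in C_b^\infty.
$$

Taking $g=U_\chi*\varphi$ shows that $\mathcal AU_\chi$ is bounded if and only if $U_\chi''$ is.

(ii) Here $\|\mathcal Ag\|_\infty\le C(\|g\|_\infty+\|\nabla g\|_\infty)$, so it suffices that $U_\chi$ be Lipschitz. Subtracting the generators for two different drifts shows that this is also necessary. A multivariate distribution function is Lipschitz exactly when its univariate margins have bounded densities.

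(iii) By Theorem 3.1, the stated rate is equivalent to $\kappa_2\equiv0$. Every mollifier $\varphi$ is the limit in $C_c^\infty$ of $\eta^{-d}1_{[0,\eta]^d}*\varphi$ as $\eta\to0$. Hence $\kappa_2\equiv0$ means that $G^2$ is supported at the origin, that is, its Fourier transform is a polynomial. This transform is the square of the characteristic exponent. ∎

*Proof of Proposition 3.1.* Fix $k\in V$ and $\eta>0$, and put $M=\max_i|s_i-s_k|$ in (2.2). On $\{|x_k|\ge\eta\}$ we have $|x_i|^{-1}\le Ce^{CM}$ for all $i$. Differentiating (2.2) inside an orthant therefore gives $|\partial^\beta\lambda|\le C_\beta e^{C_\beta M}\lambda$ on this set.

By the Gaussian decay of $\phi$, this bound tends to zero at the coordinate hyperplanes. So $\lambda$, extended by zero, is smooth on $\mathbb R^d\setminus\{0\}$. The bound is also integrable over $\{|x_k|\ge\eta\}$, because on each orthant $\lambda\,dx$ is a multiple of $e^{-s_k}\phi((s_i-s_k)_{i\ne k})\,ds$. All derivatives of $\chi\lambda$ are thus integrable, and Corollary 3.1 applies. ∎

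## Appendix B. Proofs for Section 4

### B.1. Reduction to pairs

Fix $\delta>0$ and use the decomposition of Section A.2 with $\epsilon=\delta/8$. After reflecting coordinates, we may consider $Q=\{x:x_i>y_i,\ i\in I\}$ with $y_i\ge\delta$. All claims are trivial for $t$ bounded away from zero, so we assume that $t\le1$ and $t\delta^{-\alpha_i}\le1$ for all $i$. Put

$$
\mathbb S_I=\{w\in\mathbb S:w_i>0\text{ for }i\in I\},\qquad a_i=w_iy_i^{-\alpha_i},\qquad v_i=ty_i^{-\alpha_i}.
$$

Then $a_i\le C$ and $v_i\le 1\wedge Ct$. For $|x|\le\delta/2$, (2.1) gives

$$
\nu(Q-x)=\Lambda(Q-x)=\int_{\mathbb S_I}\min_{i\in I}a_i(1-x_i/y_i)^{-\alpha_i}\,\sigma(dw).
$$

Consequently,

$$
\Big|\nu(Q-x)-\int_{\mathbb S_I}\min_{i\in I}a_i(1+\alpha_ix_i/y_i)\,\sigma(dw)\Big|\le C|x|^2.
$$

This remains true for $|x|>\delta/2$, where both terms are $O(1+|x|)$.

By (A.2) and (A.3), $P(L(t)\in Q)=t\,\mathbb E\nu(Q-X(t))+O(t^2)$. Let $Z_i=\alpha_i\{X_i(t)-\mathbb EX_i(t)\}/y_i$. Since $|\mathbb EX(t)|+\mathbb E|X(t)|^2\le Ct$, we obtain, uniformly in $y$,

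$$
t\Lambda(Q)-P(L(t)\in Q)=tD_I+O(t^2), \tag{B.1}
$$

where

$$
D_I=\int_{\mathbb S_I}\gamma_I\,d\sigma,\qquad\gamma_I=\min_{i\in I}a_i-\mathbb E\min_{i\in I}a_i(1+Z_i).
$$

If $a_i$ is minimal over $I$, then $\mathbb EZ_i=0$ gives

$$
\gamma_I=\mathbb E\max_{j\in I}\{a_iZ_i-a_jZ_j-(a_j-a_i)\}.
$$

The term $j=i$ is zero, so the maximum lies between zero and the sum of the positive parts. Therefore

$$
0\le D_I\le\sum_{i,j\in I,\ i<j}D_{\{i,j\}}. \tag{B.2}
$$

In particular, $D_I=0$ when $I$ is a singleton.

### B.2. The estimate for one pair

We use two elementary properties of the kernel. First, $b^{1-\alpha}\le Ck_\alpha(b)$ for $0<b\le1$. Second, $k_\alpha(Mb)\asymp k_\alpha(b)$ for fixed $M\ge1$.

**Lemma B.1.** *Let $w\in\mathbb S_{\{i,j\}}$ and $g=|\log(a_j/a_i)|$. Under Assumption 4.1, uniformly in $w$ and $y$,*

$$
t+\gamma_{\{i,j\}}\asymp t+(a_i\wedge a_j)\sum_{l\in\{i,j\}}v_l\,k_{\alpha_l}\big(g\vee v_l^{1/\alpha_l}\big).
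$$

*The upper bound does not require Assumption 4.1.*

*Proof.* Suppose $a_i\le a_j$, and put $Y=a_iZ_i-a_jZ_j$ and $h=a_j-a_i$. Then $\gamma_{\{i,j\}}=\mathbb E(Y-h)_+$.

If $g>1$, then $h\ge a_j/2$. The inequality $(Y-h)_+\le Y^2/(4h)$ gives $\gamma_{\{i,j\}}\le Ct$, and both sides of the claim are of order $t$. From now on let $g\le1$, so that $a_j\le3a_i$ and $a_ig\le h\le2a_ig$. For $l\in\{i,j\}$, abbreviate $\alpha=\alpha_l$, $v=v_l$ and $b=g\vee v^{1/\alpha}\le1$.

*Upper bound.* We have $(Y-h)_+\le3a_i\sum_l(|Z_l|-g/6)_+$. Since $\Sigma=0$, the variable $Z_l$ is a compensated sum of Poisson points whose intensity is at most $Cv|s|^{-1-\alpha}1_{\{|s|\le1\}}ds$. Write $Z_l=Z'+Z''$, where $Z'$ is the compensated sum of the points of modulus at most $b$. Then

$$
\mathbb EZ'^2\le Cvb^{2-\alpha},\qquad\mathbb E|Z''|\le Cv\int_b^1s^{-\alpha}ds.
$$

It follows that $\mathbb E(|Z'|-g/6)_+\le Cvb^{1-\alpha}$. Indeed, use the quadratic inequality above if $b=g$, and the Cauchy–Schwarz inequality if $b=v^{1/\alpha}$. Hence $\mathbb E(|Z_l|-g/6)_+\le Cvk_\alpha(b)$.

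*Lower bound.* Fix $l$ and a large constant $M$. Consider the jumps $x$ of $X$ up to time $t$ that satisfy

$$
x_i>0>x_j,\qquad Mb<|x_l|/y_l\le1.
$$

Let $N$ be their number, and $S$ the sum of their contributions $a_i\alpha_ix_i/y_i-a_j\alpha_jx_j/y_j$ to $Y$. Each contribution is at least $a_i\alpha|x_l|/y_l$. For $M$ large enough, it is therefore at least $2h$, and moreover $\mathbb EN\le Cv(Mb)^{-\alpha}\le1/4$. In particular, $\mathbb ES\ge2h\,\mathbb EN$.

The variable $Y-(S-\mathbb ES)$ is centered and independent of $S$. By Jensen's inequality,

$$
\mathbb E(Y-h)_+\ge\mathbb E(S-\mathbb ES-h)_+\ge\mathbb E\big[(S-\mathbb ES-h)1_{\{N\ge1\}}\big]\ge\mathbb ES-(\mathbb ES+h)\mathbb EN\ge\tfrac14\mathbb ES.
$$

By (2.1) and Assumption 4.1, the image under $x\mapsto|x_l|$ of the restriction of $\Lambda$ to $\{x_i>0>x_j\}$ has density $cs^{-1-\alpha}$ with $c>0$. Since $X$ has Lévy measure $\Lambda-\nu$,

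$$
\mathbb ES\ge a_i\alpha\Big(cv\int_{Mb\wedge1}^1s^{-\alpha}ds-Kt\Big)\ge c'a_ivk_\alpha(b)-Ct
$$

for some $c'>0$. Combining the bounds for $l=i$ and $l=j$ completes the proof. ∎

### B.3. Proof of Theorem 4.1

For $0<v\le1$ and $g\ge0$, direct integration and the first property of the kernel give

$$
vk_\alpha(g\vee v^{1/\alpha})\asymp v+\int_{g\wedge1}^1\min(1,vh^{-\alpha})\,dh.
$$

Set $u=y_i^{-\alpha_i}\vee y_j^{-\alpha_j}$ and $z=\log(y_i^{-\alpha_i}/y_j^{-\alpha_j})$. Then

$$
g=|\log(w_j/w_i)-z|,\qquad v_i=tu(1\wedge e^z),\qquad v_j=tu(1\wedge e^{-z}).
$$

When $g\le1$, we also have $e^{-1}u(w_i\wedge w_j)\le a_i\wedge a_j\le u(w_i\wedge w_j)$. Integrating Lemma B.1 and applying Fubini's theorem gives

$$
t+D_{\{i,j\}}\asymp t+u\big\{\Phi^o_{ij}(tu,z)+\Phi^o_{ji}(tu,-z)\big\}, \tag{B.3}
$$

where only the lower bound uses Assumption 4.1. Moreover, $u\le C$ and

$$
(1\wedge u)\,\Phi^o_{ij}(t,z)\le\Phi^o_{ij}(tu,z)\le(1\vee u)\,\Phi^o_{ij}(t,z).
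$$

Thus (B.1)–(B.3) prove (i).

Every $z\in\mathbb R$ is attained by thresholds $y_i,y_j\ge\delta$ with $u=\min_l\delta^{-\alpha_l}$. Taking $I=\{i,j\}$ in (B.1) therefore gives the lower bound in (ii). By monotone convergence, as $t\downarrow0$,

$$
\frac{\Phi(t)}t\ \uparrow\ \max_{i\ne j,\,o}\ \sup_z\ (1\wedge e^z)\int\{k_{\alpha_i}(|s-z|)-1\}\,\rho^o_{ij}(ds).
$$

Since the measures $\rho^o_{ij}$ are finite, this yields the criterion (4.1).

For (iii), note first that $E_2(\delta,t)\ge\mathcal E(\delta,t)$. By (2.1) and the support condition, there is $\eta\in(0,\delta/2)$ such that

$$
\Lambda\big(|x|>\delta/2,\ \min_j|x_j|\le2\eta\big)=0.
$$

Let $W=\{|x|>\delta,\ \min_j|x_j|\le\eta\}$. Then $\Lambda(W-x)=0$ for $|x|\le\eta$. Applying (A.2) and (A.3) with $\epsilon=\eta/4$ gives $P(L(t)\in W)\le Ct^2$.

For a rectangle $R\subset\{|x|>\delta\}$, the set $R\setminus W$ is a disjoint union of at most $2^d$ rectangles, each contained in a set $\{o_ix_i>\eta,\ i\in V\}$. The indicator of each is a pointwise limit of signed sums of at most $2^d$ indicators of sets in $\mathcal Q_\eta$. Hence $E_2(\delta,t)\le4^d\mathcal E(\eta,t)+Ct^2$, and (iii) follows from (ii). ∎

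### B.4. Proof of Corollary 4.1

By (2.1), the laws of $L(q)$ and $((q/\Delta)^{1/\alpha_i}L_i(\Delta))_{i\in V}$ differ only by a shift. We may therefore take $\Delta=q$, and it suffices to consider small $q$.

Each margin is stable with jumps of both signs, so $\bar F_i$ is continuous and strictly decreasing. The event in $\mathcal B(q)$ is thus $\{L(q)\in Q\}$, where the thresholds of $Q$ solve $\bar F_i(y_i)=qx_i$. For singletons, (B.1) states that

$$
|\bar F_i(y)-qc_iy^{-\alpha_i}|\le C_\delta q^2,\qquad y\ge\delta.
$$

Choose $\delta_1,\delta_2>0$ such that $c_i\delta_1^{-\alpha_i}\ge2$ and $c_i\delta_2^{-\alpha_i}\le1/2$ for all $i$ and $o$. For small $q$, the thresholds $y_i$ corresponding to $x_i\in(0,1]$ lie in $[\delta_1,\infty)$ and cover $[\delta_2,\infty)$. They satisfy $|x_i-c_iy_i^{-\alpha_i}|\le Cq$. Since $R_I^o$ is Lipschitz and $\Lambda(Q)=R^o_I((c_iy_i^{-\alpha_i})_{i\in I})$, we conclude that

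$$
\mathcal E(\delta_2,q)-Cq^2\le\mathcal B(q)\le\mathcal E(\delta_1,q)+Cq^2.
$$

Theorem 4.1(ii) completes the proof. ∎
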